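\documentclass[a4paper,11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Jump-Diffusion Risk-Sensitive Asset Management with\\ Simultaneous Jumps and Locally Bounded Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
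\maketitle

\begin{abstract}
We solve the finite horizon risk-sensitive asset management problem, with risk aversion $\theta>0$, in a jump-diffusion model where factors and asset prices may jump together, with infinite variation and with a state-dependent jump law. The factor is assumed not to explode and to have a continuous, positive definite diffusion matrix and locally uniformly controlled small jumps. The other coefficients need only be measurable and locally bounded. We also assume a local no-arbitrage condition, closed convex constraints which allow the money market portfolio, and a short rate that is bounded below or satisfies a Lyapunov condition. The exponentially transformed value function is then the unique positive Sobolev solution of the HJB equation in a natural growth class, and the Hamiltonian-minimizing feedback is optimal. The solution is $C^{1,2}$ under local H\"older conditions together with one condition on the solvency region and one on the long jumps of the factor. Examples show that neither of these two conditions can be omitted.
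\end{abstract}

\section{Introduction}

A risk-sensitive investor with horizon $T$ and risk aversion $\theta>0$ ranks strategies $h$ by
\begin{equation}\label{crit}
J(h)=-\frac1\theta\ln\E\big[e^{-\theta\ln V_T}\big],
\end{equation}
where $V$ is the wealth that $h$ generates. To first order in $\theta$ this is the mean of $\ln V_T$ less $\theta/2$ times its variance. Since Bielecki and Pliska \cite{BP} and Kuroda and Nagai \cite{KN}, the market coefficients have usually been taken to depend on a factor process $X$. For nonlinear diffusion factors, smooth solutions of the Hamilton--Jacobi--Bellman (HJB) equation were obtained under global conditions on the coefficients by Nagai \cite{Nagai}, Pham \cite{Pham}, and Aktar and Taflin \cite{AT}.

Davis and Lleo introduced jumps in the asset prices in \cite{DL1} and in the factors in \cite{DL2}; see also \cite{DLbook}. In the second case the HJB equation is a partial integro-differential equation (PIDE). The main theorem of \cite{DL2} states that the value function is its unique $C^{1,2}$ solution and that the associated feedback is optimal. It requires bounded Lipschitz coefficients, uniformly elliptic diffusion matrices for both factors and assets, and asset jumps that do not depend on the factor. It also requires that the factor jumps have finite variation and that factors and prices never jump together. The authors describe these last two conditions as essential to their argument. The last one excludes, for instance, a crash accompanied by a jump in volatility.

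The later results with factor jumps that we know of rely on special structure. Andruszkiewicz, Davis and Lleo \cite{ADL} allow simultaneous jumps when the factor has finitely many states. Hata and Sekine \cite{HS} treat a Wishart factor with jumps, and Abdellatif, Jin, R\"udiger and Trabelsi \cite{AJRT} treat an $\alpha$-CIR factor, whose jumps have infinite variation, with continuous prices. In these models the HJB equation reduces to ordinary differential equations. At the other extreme, Nutz \cite{Nutz} derives the Bellman equation for general semimartingales as a backward stochastic equation, assuming that an optimal strategy exists, and proves verification theorems. Our Hamiltonian is the Markovian form of his. His results do not address the differentiability of the value function.

In this article we remove both restrictions on the jumps in \cite{DL2}, and we replace the global conditions on the coefficients by local ones. Asset jumps and jump intensities may depend on the factor, and the assets need not have a Brownian part. If the short rate is bounded below, the only other global requirement for solving the control problem is that the factor does not explode. In particular the market price of risk may grow at any rate and the jumps need have no moments. We obtain a Sobolev solution for measurable data, and a classical solution under additional regularity conditions. We keep the nondegeneracy of the factor diffusion, though only locally, and we assume that the money market portfolio is feasible, a property that is also used in \cite{DL2}. Hypotheses of the form ``local regularity plus non-explosion'' were used for linear and reaction-diffusion equations by Heath and Schweizer \cite{HeS} and Becherer and Schweizer \cite{BS}.

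The proof in \cite{DL2} freezes the nonlocal term, using a global Lipschitz bound on the value function. We have no such bound. Moreover, with simultaneous jumps the control enters the nonlocal term, through a weight $(1+h'\gamma)^{-\theta}$ which is singular at the edge of the solvency region. We deal with this by comparing a portfolio with a fixed small multiple of itself. The resulting inequality (Lemma \ref{key}) eliminates the singular weight and leaves a term that is quadratic in the gradient and in the increments of the solution. Its constant is small enough to permit a compactly supported subsolution. Interior estimates then follow by rescaling and a Liouville theorem, a method that goes back to Gidas and Spruck \cite{GS}.

Section \ref{setting} describes the model. Section \ref{dp} introduces the HJB equation and states the main result, Theorem \ref{main}. We construct a solution in Section \ref{existence} and identify it with the value function in Section \ref{verification}. Appendix \ref{linear} collects the linear theory that we use, and Appendix \ref{examples} contains the two counterexamples.

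\section{Analytical Setting}\label{setting}

Fix an open set $\cO\subset\R^n$ and put $Q=[0,T]\times\cO$. A property holds \emph{locally} if it holds on $[0,T]\times K$ for each compact $K\subset\cO$. A prime denotes transposition. We write $\zeta=(\xi,\gamma)\in\R^n\times\R^m$ for a joint jump of the factors and the returns. The function $\chi=\chi(\zeta)$ is smooth and radially nonincreasing, equal to $1$ for $|\zeta|\le1/2$ and to $0$ for $|\zeta|\ge1$.

\subsection{Factor and Asset Market Dynamics}

The data are Borel functions $b,\hat a,a_0,\Lambda,\Sigma$ on $Q$ and a Borel kernel $\nu(t,x,d\zeta)$ carried by $\{\zeta\ne0:x+\xi\in\cO\}$. A \emph{market started at} $(t,x)$ is a filtered probability space satisfying the usual conditions, with a Brownian motion $W$ and an adapted c\`adl\`ag process $(X,R)$ on $[t,T]$, such that $X_t=x$, $R_t=0$, both $X$ and $X_-$ take values in $\cO$, and
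\begin{equation}\label{sde}
d\begin{pmatrix}X\\R\end{pmatrix}
=\begin{pmatrix}b\\\hat a\end{pmatrix}ds
+\begin{pmatrix}\Lambda\\\Sigma\end{pmatrix}dW
+\int\chi\zeta\,\tilde N(ds,d\zeta)+\int(1-\chi)\zeta\,N(ds,d\zeta).
\end{equation}
The coefficients are evaluated at $(s,X_{s-})$. Here $N$ is the jump measure of $(X,R)$, its compensator is $\nu(s,X_{s-},d\zeta)ds$, and $\tilde N$ is the compensated measure. The money market account is $S_0(s)=\exp\int_t^sa_0(r,X_r)dr$, and $R$ is the vector of excess returns of the $m$ risky assets.

\begin{assumption}\label{A1}
\begin{enumerate}[(i)]
\item $A:=\Lambda\Lambda'$ is continuous and positive definite on $Q$.
\item The functions $b,\hat a,a_0,\Sigma$ and $\int(1\wedge|\zeta|^2)\,d\nu$ are locally bounded, and $\int_{|\zeta|\le r}|\xi|^2d\nu\to0$ locally uniformly as $r\to0$.
\item For every $(t,x)\in Q$ there is a market started at $(t,x)$.
\end{enumerate}
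\end{assumption}

Condition (iii) expresses non-explosion. By (ii), for each compact $K\subset\cO$,
\begin{equation}\label{omega}
\omega(\eps):=\sup_{[0,T]\times K}\int_{|\zeta|\le1}|\xi|\,(|\xi|\wedge\eps)\,d\nu\longrightarrow0\qquad(\eps\to0).
\end{equation}
The set $K$ will be clear from the context. With $\delta_\xi w(t,x)=w(t,x+\xi)-w(t,x)$, the generator of the factor is
\[
\cL w=\tfrac12\tr(AD^2w)+b'Dw+\mathcal Iw,\qquad
\mathcal Iw=\int\{\delta_\xi w-\chi\,\xi'Dw\}\,d\nu .
\]

\begin{assumption}\label{A2}
There are $q>1$ and $\Psi\in C^{1,2}(Q)$, with $\Psi\ge1$, such that $\partial_t\Psi+\cL\Psi\le q\theta a_0\Psi$ on $Q$. We put $\psi=\Psi^{1/q}$.
\end{assumption}

If $a_0$ is bounded below this holds with $\Psi=e^{c(T-t)}$ for a large constant $c$, and $\psi$ is then bounded. In general, the assumption and the concavity of $r\mapsto r^{1/q}$ show that
\begin{equation}\label{psi}
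\int(1\wedge|\zeta|^2)\Psi(t,x+\xi)\,d\nu\ \text{ is locally bounded},\qquad
\partial_t\psi+\cL\psi\le\theta a_0\psi .
\end{equation}

\subsection{Portfolio Dynamics and Investment Constraints}

Let $\cC\subset\R^m$ be the set of permitted portfolio proportions.

\begin{definition}
A predictable, $R$-integrable, $\cC$-valued process $h$ is \emph{admissible}, written $h\in\mathcal A$, if almost surely $1+h_s'\Delta R_s>0$ for all $s$. Its wealth is the solution of $dV=V_-(a_0\,ds+h'dR)$ with $V_t=1$.
\end{definition}

No integrability or martingale condition is imposed on $V$. The condition on the jumps says that, for almost all $(s,\omega)$, $h_s$ lies in the \emph{solvency region} $\cJ(s,X_{s-})$, where
\[
\cJ(t,x)=\{h\in\cC:\ 1+h'\gamma>0\quad\nu(t,x,\cdot)\text{-a.e.}\}.
\]
Put $\rho(y)=(1+y)^{-\theta}$ for $y>-1$ and $\rho(y)=+\infty$ otherwise, and define
\[
g(t,x,h)=\frac{\theta+1}2|\Sigma'h|^2-h'\hat a+\frac1\theta\int\{\rho(h'\gamma)-1+\theta\chi h'\gamma\}\,d\nu .
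\]
Since $\rho\ge0$ and $\rho(y)\ge1-\theta y$, the integrand is at least $-(1-\chi)$. Thus $g$ is well defined and convex in $h$, and it equals $+\infty$ on $\cC\setminus\cJ(t,x)$.

\begin{assumption}\label{A3}
The set $\cC$ is closed and convex and contains $0$. Moreover $g(t,x,h)\to+\infty$ as $|h|\to\infty$ in $\cC$, locally uniformly in $(t,x)$.
\end{assumption}

It follows that $g$ is locally bounded below, uniformly in $h\in\cC$. The growth condition holds if $\Sigma\Sigma'$ is locally uniformly positive definite. It also holds, for any $\Sigma$, if the sets $\cJ(t,x)$ are locally bounded. It excludes unbounded positions in instantaneous arbitrages or in redundant assets; compare Karatzas and Kardaras \cite{KK}.

\subsection{Regularity Conditions}

The next assumption is used only to obtain classical solutions. For $\varphi\in C^1(\R^{n+m})$ with $\varphi(0)=0$ let
\[
\|\varphi\|_*=\sup|\varphi|+\sup_{\zeta\ne0}\frac{|D\varphi(\zeta)|}{1\wedge|\zeta|}.
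\]

\begin{assumption}\label{A4}
For each compact $K\subset\cO$ there are a compact neighbourhood $K^*\subset\cO$ of $K$, constants $C$ and $\alpha\in(0,1)$, and a modulus of continuity $\varpi$ with the following properties. Let $(t_1,x_1),(t_2,x_2)\in[0,T]\times K$, and write $\nu_i=\nu(t_i,x_i,\cdot)$ and $\dd=\varpi(|t_1-t_2|)+C|x_1-x_2|^\alpha$.
\begin{enumerate}[(i)]
\item The values of $b,\hat a,a_0,\Lambda,\Sigma$ at the two points differ by at most $\dd$, and $|\int\varphi\,d\nu_1-\int\varphi\,d\nu_2|\le\dd\|\varphi\|_*$ whenever $\|\varphi\|_*<\infty$.
\item If $h\in\cJ(t_1,x_1)$, then $1+h'\gamma\ge-\dd|h|$ holds $\nu_2$-a.e.
\item If $f$ is Borel, $|f|\le1$ and $f=0$ on $K^*$, and if $\varphi\in C^1(\R^m)$ and $|\varphi|+|D\varphi|\le1$, then the integrals $\int f(x_i+\xi)\psi(t_i,x_i+\xi)\varphi(\gamma)\,d\nu_i$, $i=1,2$, differ by at most $\dd$.
\end{enumerate}
\end{assumption}

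Condition (ii) is automatic when $\cJ$ does not depend on $(t,x)$. Condition (iii) is automatic when the jumps from each compact subset of $\cO$ land in a compact subset of $\cO$.

\begin{remark}\label{models}
The assumptions cover the following models.

(a) Let $\cO=\R^n$, and let $\nu(t,x,\cdot)$ be the image, away from $0$, of a measure $\bar\nu(dz)$ under a map $\zeta(t,x,\cdot)\in L^2(\bar\nu)\cap L^\infty(\bar\nu)$ which is locally H\"older in $(t,x)$ in both norms. Then the conditions on $\nu$ in Assumptions \ref{A1}(ii) and \ref{A4} hold. Indeed, \ref{A4}(i) follows from $|\varphi(\zeta_1)-\varphi(\zeta_2)|\le\|\varphi\|_*|\zeta_1-\zeta_2|(|\zeta_1|+|\zeta_2|)$ and the Cauchy--Schwarz inequality, while \ref{A4}(ii) and (iii) are immediate. Dini's theorem, applied to $\int\chi(\zeta/r)|\xi|^2d\nu$, gives \ref{A1}(ii). Hence the model of \cite{DL2} satisfies Assumptions \ref{A1}--\ref{A4}, provided $0\in\cC$ and its Lipschitz conditions on the jump sizes are also read in $L^2$, as is usual for the well-posedness of the state equation.

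(b) Suppose that $a_0$ is bounded below and $\nu=\lambda(t,x)f(\zeta)d\zeta$, where $\lambda>0$ is locally H\"older and $f$ is a probability density whose translates in $\xi$ are H\"older in $L^1$. Again the conditions on $\nu$ hold. With $\cO=(0,\infty)$ and the Feller condition, this covers the stochastic volatility model of Duffie, Pan and Singleton \cite{DPS} with simultaneous jumps in price and variance, for any locally H\"older risk premium.

(c) Suppose that $\cO=\R^n$, that $b$ and $a_0$ grow at most linearly, and that $\Lambda$, $\int(1\wedge|\zeta|^2)d\nu$ and the factor jumps are bounded. Then Assumption \ref{A2} holds with
\[
\Psi=\exp\big\{e^{c_1(T-t)}\sqrt{1+|x|^2}+c_2(T-t)\big\}
\]
when first $c_1$ and then $c_2$ is taken large. This covers the affine model of \cite{BP} with such jumps added.
\end{remark}

\subsection{Problem Formulation}

Given a market started at $(t,x)$, define
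\begin{equation}\label{value}
\tilde\Phi(t,x)=\inf_{h\in\mathcal A}\E\big[V_T^{-\theta}\big],\qquad
\Phi(t,x)=\sup_{h\in\mathcal A}J(h)=-\frac1\theta\ln\tilde\Phi(t,x).
\end{equation}
We work under the original measure throughout, so the factor is not controlled.

\section{Dynamic Programming and the Value Function}\label{dp}

\subsection{The HJB Equation}

For a function $w$ on $Q$ put
\begin{equation}\label{ell}
\begin{split}
\ell^hw={}&\frac{\theta(\theta+1)}2|\Sigma'h|^2w-\theta h'(\hat aw+\Sigma\Lambda'Dw)\\
&+\int\big\{(\rho(h'\gamma)-1)\,w(t,x+\xi)+\theta\chi h'\gamma\,w(t,x)\big\}\,d\nu ,
\end{split}
\end{equation}
and $H[w]=\inf_{h\in\cJ(t,x)}\ell^hw$. The HJB equation for $\tilde\Phi$ is
\begin{equation}\label{hjb}
\partial_tw+\cL w-\theta a_0w+H[w]=0,\qquad w(T,\cdot)=1 .
\end{equation}
The equation for $\Phi$ is obtained by substituting $w=e^{-\theta\Phi}$. If $1+h'\gamma$ is bounded away from zero, then
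\begin{equation}\label{ell2}
\ell^hw=\theta g(t,x,h)w-\theta h'\Sigma\Lambda'Dw+\int(\rho(h'\gamma)-1)\,\delta_\xi w\,d\nu .
\end{equation}
The last integral vanishes when there are no simultaneous jumps, which is the case studied in \cite{DL2}. In general it makes the minimizing portfolio depend on the values of $w$ away from $x$.

We write $w\in W^{1,2}_{p,\rm loc}$ if $w,Dw,D^2w,\partial_tw$ belong to $L^p((0,T)\times K)$ for each compact $K\subset\cO$. Throughout, $n+2<p<\infty$, so that $w$ and $Dw$ are locally H\"older continuous on $Q$.

\begin{definition}
A \emph{strong solution} is a function $w$ which belongs to $W^{1,2}_{p,\rm loc}$ for some $p>n+2$, satisfies $0<w\le C\psi$ on $Q$ for some constant $C$, and solves \eqref{hjb}, the equation holding almost everywhere.
\end{definition}

When $a_0$ is bounded below, the growth class is that of bounded positive functions.

\subsection{Properties of the Hamiltonian}

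\begin{lemma}\label{key}
Let $\sigma=1/(2+2\theta)$. There is $c=c(\theta)>0$ such that, with $\kappa(v)=\min\{v+c,\ c(v-1)^2\}$,
\begin{equation}\label{scalar}
(\rho(y)-1)v+\theta\chi y\ \ge\ \frac{\rho(\sigma y)-1+\theta\chi\sigma y}{\sigma}-\kappa(v)\ \ge\ -\frac{1-\chi}\sigma-\kappa(v)
\end{equation}
for all $y>-1$ and $v\ge0$. Consequently, if $0\le w\le C\psi$, $w(t,\cdot)\in C^1$ and $w(t,x)>0$, then for $h\in\cJ(t,x)$
\begin{equation}\label{keyineq}
\frac{\ell^hw}{w}\ \ge\ \frac\theta\sigma\,g(t,x,\sigma h)-\frac{\theta}{2\theta+1}\,\frac{|\Lambda'Dw|^2}{w^2}-\int\kappa\Big(\frac{w(t,x+\xi)}{w(t,x)}\Big)d\nu .
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa_0(v)$ be the supremum over $y>-1$ of $\sigma^{-1}(\rho(\sigma y)-1)-(\rho(y)-1)v$. Then $0\le\kappa_0(v)\le v+\sigma^{-1}(1-\sigma)^{-\theta}$. The derivative in $y$ of the expression being maximized has the sign of
\[
v^{1/(1+\theta)}-\frac{1+y}{1+\sigma y},
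\]
and the quotient increases from $0$ to $1/\sigma$ with positive derivative. For $v$ near $1$ the maximizer is therefore a smooth function of $v$, equal to $0$ at $v=1$. So $\kappa_0$ is smooth and nonnegative near $1$ and vanishes at $1$, whence $\kappa_0(v)\le c(v-1)^2$ there. Away from $1$ this bound follows from the linear one. This proves the first inequality in \eqref{scalar}. The second is the lower bound for the integrand of $g$.

Now take $y=h'\gamma$ and $v=w(t,x+\xi)/w(t,x)$, and integrate. We obtain
\[
\frac{\ell^hw}w-\frac\theta\sigma g(t,x,\sigma h)\ge\frac{\theta(\theta+1)(1-\sigma)}2|\Sigma'h|^2-\theta h'\Sigma\Lambda'\frac{Dw}w-\int\kappa(v)\,d\nu .
\]
Since $(\theta+1)(1-\sigma)=\theta+\frac12$, completing the square gives \eqref{keyineq}.
\end{proof}

We use the following selection theorem of Brown and Purves \cite[Corollary 1]{BrP}. If a real Borel function on a Borel subset of $Q\times\R^m$ with nonempty compact sections is lower semicontinuous on each section, then it has a Borel minimizer $Q\to\R^m$.

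\begin{proposition}\label{minimizer}
Let $w$ and $Dw$ be continuous on $Q$, with $0<w\le C\psi$. Then $H[w]$ is nonpositive and locally bounded, the set of minimizers of $\ell^hw$ is nonempty and locally bounded, and there is a Borel minimizer $\hat h(t,x)\in\cJ(t,x)$. The minimizer is unique wherever $\Sigma\Sigma'$ is positive definite.
\end{proposition}

\begin{proof}
With $v=w(t,x+\xi)/w(t,x)$ we have locally
\begin{equation}\label{kappabound}
\kappa(v)\le C(1\wedge|\zeta|^2)\,\psi(t,x+\xi),
\end{equation}
so the last two terms of \eqref{keyineq} are locally bounded by \eqref{psi}. Since $w>0$, formula \eqref{ell} gives $+\infty$ on $\cC\setminus\cJ(t,x)$. The function $h\mapsto\ell^hw$ is convex on $\cC$ and vanishes at $0$. It is lower semicontinuous by \eqref{scalar} and Fatou's lemma. By \eqref{keyineq} and Assumption \ref{A3} it is locally bounded below, and the sets $\{h\in\cC:\ell^hw\le0\}$ are compact and locally bounded. The selection theorem applies to these sets. The last statement follows from strict convexity.
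\end{proof}

\subsection{Main Result}

\begin{theorem}\label{main}
Let $\theta>0$ and let Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}[1.]
\item The function $\tilde\Phi$ does not depend on the choice of market. It belongs to $W^{1,2}_{p,\rm loc}$ for every $p<\infty$ and is the unique strong solution of \eqref{hjb}.
\item Let $\hat h$ be any Borel minimizer of $\ell^h\tilde\Phi$. In every market the strategy $h^*_s=\hat h(s,X_{s-})$ is admissible and optimal in $\mathcal A$. The optimal terminal wealth is almost surely unique.
\item If Assumption \ref{A4} also holds, then $\tilde\Phi$ and $\Phi$ belong to $C^{1,2}([0,T]\times\cO)$, and \eqref{hjb} holds at every point. If in addition $\Sigma\Sigma'$ is positive definite, then $\hat h$ is unique and continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Existence and uniqueness.} Theorem \ref{strong} provides a strong solution in $W^{1,2}_{p,\rm loc}$ for each $p>n+2$. By Theorem \ref{verif}, every strong solution equals the value function of every market. This proves Part 1.

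\emph{Optimality.} Theorem \ref{verif} also shows that $h^*$ is admissible and optimal. Since $\cC$ is convex, the average of two admissible wealth processes is an admissible wealth process. Strict convexity of $V\mapsto V^{-\theta}$ then gives uniqueness of the optimal terminal wealth.

\emph{Smoothness.} Part 3 follows from Proposition \ref{Hreg} and Theorem \ref{classical}, since $\tilde\Phi>0$.
\end{proof}

Local regularity of the coefficients alone does not give a classical solution. The following is proved in Appendix \ref{examples}.

\begin{proposition}\label{sharp}
If either (ii) or (iii) is omitted from Assumption \ref{A4}, then $\tilde\Phi$ need not be of class $C^{1,2}$. This can happen with bounded, locally Lipschitz coefficients and a bounded jump intensity.
\end{proposition}

\section{Existence of a Strong Solution and of a Classical Solution}\label{existence}

Assumptions \ref{A1}--\ref{A3} are in force and $p>n+2$ is fixed. The linear results (L1)--(L4) and Lemma \ref{perturb} are in Appendix \ref{linear}. The construction has six steps, one in each subsection.

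\smallskip\noindent\emph{Step 1.} We solve truncated equations, which satisfy a comparison principle.

\noindent\emph{Step 2.} We bound their solutions above and away from zero, locally and independently of the truncation.

\noindent\emph{Step 3.} A rescaling argument turns these bounds into gradient and $W^{1,2}_p$ bounds.

\noindent\emph{Step 4.} We pass to the limit and obtain a strong solution.

\noindent\emph{Step 5.} Under Assumption \ref{A4}, the Hamiltonian of this solution is continuous, and H\"older in $x$.

\noindent\emph{Step 6.} Schauder theory shows that the solution is classical.

\subsection{The Approximating Equations}

Let $\cO_k$ be open sets with compact closures $\overline{\cO}_k\subset\cO_{k+1}$ and union $\cO$. Take $\eta_k\in C_c^\infty(\cO)$ with $0\le\eta_k\le1$ and $\eta_k=1$ on $\cO_k$. For $r_k\downarrow0$ put $\xi_k=\xi1_{\{|\zeta|>r_k\}}$. Define $\cL_k$ and $\ell_k^h$ by writing $\xi_k$ for $\xi$ in the integrands of $\cL$ and $\ell^h$, leaving $\chi(\zeta)$ and $\gamma$ unchanged. Then \eqref{ell2} and \eqref{keyineq} hold for $\ell_k^h$, with $\xi_k$ in place of $\xi$ and with the same $g$. By Assumption \ref{A1}(ii) we may choose $r_k$ so that
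\begin{equation}\label{rk}
|\cL_k\psi-\cL\psi|\le1\quad\text{on }[0,T]\times\cO_k .
\end{equation}
Let
\[
\cJ_k(t,x)=\{h\in\cC:\ |h|\le k,\ 1+h'\gamma\ge1/k\ \ \nu(t,x,\cdot)\text{-a.e.}\},\qquad
H_k[w]=\min_{h\in\cJ_k(t,x)}\ell_k^hw .
\]
The sets $\cJ_k(t,x)$ are compact, contain $0$ and have a Borel graph, so Borel minimizers exist. With a constant $\lambda_k\ge0$ to be fixed in Step 2, consider on $[0,T]\times\R^n$ the problem
\begin{equation}\label{approx}
\begin{gathered}
\partial_tw+\cF_k[w]=0,\qquad w(T,\cdot)=\eta_k,\\
\cF_k[w]=\eta_k\big(\cL_kw-\theta a_0w+H_k[w]\big)+\tfrac12(1-\eta_k)\Delta w-\lambda_k1_{\R^n\setminus\cO_k}w .
\end{gathered}
\end{equation}

\begin{lemma}\label{approxlemma}
Problem \eqref{approx} has a solution $u_k\in W^{1,2}_p((0,T)\times\R^n)$. If $\underline w$ and $\overline w$ are bounded and locally of class $W^{1,2}_p$, with $\partial_t\underline w+\cF_k[\underline w]\ge0\ge\partial_t\overline w+\cF_k[\overline w]$ and $\underline w(T,\cdot)\le\overline w(T,\cdot)$, then $\underline w\le\overline w$.
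\end{lemma}

\begin{proof}
The matrix $A_k=\eta_kA+(1-\eta_k)I$ is bounded, uniformly continuous and uniformly positive definite. By \eqref{ell2},
\begin{equation}\label{bellman}
\cF_k[w]=\tfrac12\tr(A_kD^2w)+\min_h\Big\{b_h'Dw+c_hw+\eta_k\int_{|\zeta|>r_k}\rho(h'\gamma)\,w(t,x+\xi)\,d\nu\Big\},
\end{equation}
where $b_h$, $c_h$ and $\eta_k\int_{|\zeta|>r_k}\rho(h'\gamma)d\nu$ are bounded by a constant $C_k$. Since $p>n$ and $\eta_k$ has compact support, at each time the minimum is a Lipschitz map from $W^1_p(\R^n)$ to $L^p(\R^n)$, uniformly in $t$. By interpolation, Lemma \ref{perturb} applies to the equation for $w-\eta_k$ and gives $u_k$.

For the comparison let $z=\underline w-\overline w$. Using a minimizer for $\overline w$ in \eqref{bellman}, we get
\[
\partial_tz+\tfrac12\tr(A_kD^2z)+b_h'Dz+c_hz\ge-C_k\sup_yz^+(t,y).
\]
By (L2), $\sup z^+\le\frac12\sup z^+$ on $[T-\eps,T]\times\R^n$ for some $\eps>0$ depending only on $C_k$. So $z\le0$ there, and we iterate backwards in time.
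\end{proof}

\subsection{Upper and Lower Bounds}

\begin{proposition}\label{bounds}
The constants $\lambda_k$ can be chosen so that $0\le u_k\le e^T\psi$ on $Q$. For each compact $K\subset\cO$ there is $c_K>0$ such that $u_k\ge c_K$ on $[0,T]\times K$ for all large $k$.
\end{proposition}

\begin{proof}
Comparison with $0$ gives $u_k\ge0$. The function $\overline w=e^{T-t}(\eta_k\psi+1-\eta_k)$ is at least $1$, is bounded with bounded derivatives, and is at most $e^{T-t}\psi$ on $Q$, with equality on $\cO_k$. Since $H_k\le0$, \eqref{psi} and \eqref{rk} give
\[
\partial_t\overline w+\cF_k[\overline w]\le e^{T-t}(1-\psi)\le0\quad\text{on }[0,T]\times\cO_k .
\]
We fix $\lambda_k$ so large that $\overline w$ is also a supersolution outside $\cO_k$. This gives the upper bound.

For the lower bound fix a ball $B_r(x_0)$ with closure in $\cO_k$, and put
\[
d(x)=\big(1-|x-x_0|^2/r^2\big)^+,\qquad\phi=d^{\,j},\qquad j=2\theta+3 .
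\]
The constants below depend on the ball but not on $k$. Where $d=0$, the function $\phi$ vanishes together with its first two derivatives, so $\cF_k[\phi]\ge0$ by \eqref{bellman}. Where $d>0$, put $v=\phi(x+\xi_k)/\phi(x)$. Then \eqref{keyineq} and the lower bound on $g$ give
\[
\frac{\cF_k[\phi]}\phi\ge\Big(\frac{j(j-1)}2-\frac{\theta j^2}{2\theta+1}\Big)\frac{|\Lambda'Dd|^2}{d^2}-\frac Cd+\int I\,d\nu,\qquad
I=v-1-\chi\,\xi_k'\frac{D\phi}\phi-\kappa(v).
\]
The coefficient in parentheses equals $j/(2\theta+1)>0$, and $|Dd|^2=4(1-d)/r^2$.

If $|\zeta|\le1/2$ and $|\xi|\le d(x)$, then $d\le Cd(x)$ on the segment from $x$ to $x+\xi_k$. Taylor's formula and $\kappa(v)\le c(v-1)^2$ give $I\ge-C|\xi|^2/d^2$. For all other $\zeta$ we use $\kappa(v)\le v+c$, which gives $I\ge-C-C\chi|\xi|/d$. Hence $\int I\,d\nu\ge-C\omega(d)/d^2-C/d$, and for some $c_1>0$
\[
\frac{\cF_k[\phi]}\phi\ge\frac{c_1(1-d)-C\omega(d)-Cd}{d^2}.
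\]
By \eqref{omega} the right side is positive for small $d$. It is therefore bounded below on $0<d\le1$ by a constant $-\lambda\le0$ independent of $k$. As $\cF_k$ is positively homogeneous, $e^{-\lambda(T-t)}\phi$ is a subsolution, and $\phi\le\eta_k$. So $u_k\ge e^{-\lambda T}\phi$, and a finite covering of $K$ completes the proof.
\end{proof}

\subsection{Interior Estimates}

\begin{proposition}\label{interior}
For each compact $K\subset\cO$, the functions $u_k$, for large $k$, are bounded in $W^{1,2}_p((0,T)\times K)$ and their gradients are uniformly bounded on $[0,T]\times K$.
\end{proposition}

\begin{proof}
Fix $x_0\in\cO$ and $r\le1/2$ such that $B_{4r}=B_{4r}(x_0)$ has closure in $\cO$. For large $k$ we have $C^{-1}\le u_k\le C$ on $[0,T]\times B_{4r}$. Bound $H_k[u_k]$ above by $0$ and below by \eqref{keyineq}, and use \eqref{psi} for the jumps with $|\zeta|>r$. This gives, almost everywhere on $(0,T)\times B_{3r}$,
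\begin{equation}\label{natural}
\big|\partial_tu_k+\tfrac12\tr(AD^2u_k)\big|\le C(1+|Du_k|^2)+C\int_{|\zeta|\le r}\big\{|\delta_\xi u_k-\xi'Du_k|+|\delta_\xi u_k|^2\big\}d\nu,
\end{equation}
with $C$ independent of $k$. Extend $u_k$, $A$ and $\nu$ to $t>T$ by their values at $T$. Since $u_k(T,\cdot)=1$ on $B_{4r}$, the extension is locally $W^{1,2}_p$ and \eqref{natural} holds on $(0,\infty)\times B_{3r}$.

\smallskip\noindent\textbf{Step 1: an estimate at small scales.}
Let $Z_L=[0,L]\times\{|y|\le L\}$. Take $\bar t\in[0,T]$ and a ball $B_{\eps(L+2)}(\bar x)\subset B_{3r}$, and put
\[
v(s,y)=u_k(\bar t+\eps^2s,\bar x+\eps y).
\]
Suppose that $|Dv|\le2$ on $Z_{L+2}$. Let $M_1$ be the operator $M$ of (L4) with the supremum restricted to increments of length at most $1$.

On $Z_{L+1}$ the integrand in \eqref{natural} is at most $\eps^{-2}|\xi|^2(M_1v+4)$ if $|\xi|\le\eps$, and at most $C|\xi|/\eps$ if $|\xi|>\eps$. Multiply \eqref{natural} by $\eps^2$, and use \eqref{omega} and the continuity of $A$. We obtain on $Z_{L+1}$
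\begin{equation}\label{scaled}
\big|\partial_sv+\tfrac12\tr(A(\bar t,\bar x)D^2v)\big|\le C|Dv|^2+o(1)\big(1+|D^2v|+M_1v\big).
\end{equation}
Here $C$ does not depend on $L$, and $o(1)\to0$ as $\eps\to0$ for fixed $L$, uniformly in $k,\bar t,\bar x$.

Let $\eta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $Z_L$ and to $0$ when $s\ge L+1$ or $|y|\ge L+1$. The identity
\begin{equation}\label{product}
\delta_\xi(\eta v)=\eta\,\delta_\xi v+v\,\delta_\xi\eta+\delta_\xi\eta\,\delta_\xi v
\end{equation}
gives $\eta M_1v\le M(\eta v)+C$ on $Z_{L+1}$, and similarly $\eta|D^2v|\le|D^2(\eta v)|+C$. Apply (L1), with constant coefficients, to $\eta v$, and use \eqref{scaled} and (L4):
\[
\|\eta v\|_{W^{1,2}_p}\le C_L+o(1)\|D^2(\eta v)\|_{L^p}.
\]
The last term can be absorbed. So there are $\eps_L>0$ and $C_L$, independent of $k,\bar t,\bar x$, such that
\begin{equation}\label{small}
\|v\|_{W^{1,2}_p(Z_L)}+\|M_1v\|_{L^p(Z_L)}\le C_L\qquad\text{if }\eps\le\eps_L .
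\end{equation}

\smallskip\noindent\textbf{Step 2: the gradient bound.}
Let $\Theta_k$ be the maximum of $(3r-|x-x_0|)|Du_k(t,x)|$ over $[0,T]\times\overline B_{3r}$, attained at $(t_k,x_k)$. Suppose that $\Theta_k\to\infty$ along a subsequence. Put
\[
\eps_k=\frac1{|Du_k(t_k,x_k)|}=\frac{3r-|x_k-x_0|}{\Theta_k}\to0,
\]
and let $v_k$ be the rescaling of $u_k$ at $(t_k,x_k)$ with parameter $\eps_k$. Then $|Dv_k(0,0)|=1$, and $|Dv_k(s,y)|\le2$ for $s\ge0$ and $|y|\le\Theta_k/2$.

By \eqref{small}, a further subsequence converges on each $Z_L$, weakly in $W^{1,2}_p$ and uniformly together with its gradient. We may assume that $A(t_k,x_k)\to A_\infty$, a positive definite matrix. The limit $v$ is bounded on $[0,\infty)\times\R^n$, and by \eqref{scaled} and \eqref{small},
\[
|Dv(0,0)|=1,\qquad\big|\partial_sv+\tfrac12\tr(A_\infty D^2v)\big|\le C|Dv|^2 .
\]

We show that such a $v$ is constant, which is a contradiction. For a large $\lambda$, both $z_1=e^{\lambda(v-\sup v)}$ and $z_2=e^{\lambda(\inf v-v)}$ satisfy $\partial_sz+\frac12\tr(A_\infty D^2z)\ge0$. Given two points $(s_i,y_i)$ and $S>s_1\vee s_2$, (L2) yields
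\[
z_i(s_i,y_i)\le\int z_i(S,\cdot)\,d\mu_i^S,
\]
where $\mu_i^S$ is Gaussian with mean $y_i$ and covariance $(S-s_i)A_\infty$. The total variation distance between $\mu_1^S$ and $\mu_2^S$ tends to $0$ as $S\to\infty$. By convexity, $z_1+z_2\le1+e^{-\lambda(\sup v-\inf v)}$ everywhere. Hence
\[
z_1(s_1,y_1)+z_2(s_2,y_2)\le1+e^{-\lambda(\sup v-\inf v)} .
\]
The supremum of the left side over the two points is $2$, so $\sup v=\inf v$.

\smallskip\noindent\textbf{Step 3: conclusion.}
Thus $\Theta_k$ is bounded, and $|Du_k|\le C$ on $[0,\infty)\times B_{2r}$. Apply \eqref{small} with $L=1$ and a fixed small $\eps$. Finitely many of the corresponding cylinders cover $[0,T]\times B_r$, and finitely many such balls cover $K$.
\end{proof}

\subsection{Passage to the Limit}

\begin{theorem}\label{strong}
Equation \eqref{hjb} has a strong solution $u\in W^{1,2}_{p,\rm loc}$.
\end{theorem}

\begin{proof}
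By Propositions \ref{bounds} and \ref{interior}, along a subsequence $u_k\to u$ weakly in $W^{1,2}_{p,\rm loc}$, while $u_k\to u$ and $Du_k\to Du$ locally uniformly on $Q$. Moreover $0<u\le e^T\psi$ and $u(T,\cdot)=1$.

Fix a compact $K\subset\cO$ and $\eta\in C_c^\infty(\cO)$ equal to $1$ near $K$. For small $r$, the jumps with $|\zeta|\le r$ contribute at most $\omega(r)M(\eta u_k)$ to $|\cL_ku_k|$ on $K$. By (L4) this has $L^p$ norm at most $C\omega(r)$, and the same holds for $\cL u$. The contribution of $|\zeta|>r$ converges pointwise and boundedly, by \eqref{psi} and dominated convergence. Thus $\cL_ku_k\to\cL u$ weakly in $L^p((0,T)\times K)$.

The bound \eqref{kappabound} holds for the ratios $u_k(t,x+\xi_k)/u_k(t,x)$, uniformly in large $k$. By \eqref{keyineq}, the functions $H_k[u_k]$ and their minimizers $h_k$ are therefore uniformly bounded on $[0,T]\times K$. It remains to prove that $H_k[u_k]\to H[u]$ at each fixed $(t,x)$.

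If $h$ minimizes $\ell^hu$ and $0<\eps<1$, then $h_\eps=(1-\eps)h$ belongs to $\cJ_k(t,x)$ for large $k$. By \eqref{ell2}, dominated convergence and convexity,
\[
\limsup_kH_k[u_k]\le\lim_k\ell_k^{h_\eps}u_k=\ell^{h_\eps}u\le(1-\eps)H[u].
\]
Conversely, take a subsequence which realizes $\liminf_kH_k[u_k]$ and along which $h_k\to h\in\cC$. Since $u>0$, the integrand of $\ell_k^{h_k}u_k$ converges in $(-\infty,+\infty]$ to that of $\ell^hu$. By \eqref{scalar} and \eqref{kappabound} these integrands have a common integrable lower bound. Fatou's lemma gives $\liminf_kH_k[u_k]\ge\ell^hu\ge H[u]$.
\end{proof}

\subsection{Regularity of the Hamiltonian}

In this subsection and the next, Assumption \ref{A4} holds and $u$ is a strong solution. Fix a closed ball $K\subset\cO$. We call a function on $[0,T]\times K$ \emph{regular} if it is continuous and is H\"older in $x$, uniformly in $t$, with some positive exponent.

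Take $\eta^*\in C_c^\infty(\cO)$ equal to $1$ on $K^*$, and split $u$ into a near part $u^0=\eta^*u$ and a far part $u^\infty=u-u^0$. The functions $u^0$ and $Du^0$ are bounded and H\"older in $(t,x)$ with some exponent $\beta\le\alpha$. The function $f=u^\infty/\psi$ is bounded and continuous and vanishes on $K^*$. For two points as in Assumption \ref{A4}, put
\[
\dd_*=\dd+|t_1-t_2|^\beta+|x_1-x_2|^\beta+\int|f(t_1,x_1+\xi)-f(t_2,x_1+\xi)|\,\psi(t_1,x_1+\xi)\,d\nu_1 .
\]
By dominated convergence $\dd_*\to0$ as $(t_2,x_2)\to(t_1,x_1)$. If $t_1=t_2$, then $\dd_*\le C|x_1-x_2|^\beta$. So a bounded function whose increments are at most a constant times a positive power of $\dd_*$ is regular.

We need two estimates. First, if $\|\varphi_i\|_*\le B$ and $|\varphi_1-\varphi_2|\le B\dd_*(1\wedge|\zeta|^2)$, then Assumption \ref{A4}(i) gives
\begin{equation}\label{near}
\Big|\int\varphi_1\,d\nu_1-\int\varphi_2\,d\nu_2\Big|\le CB\dd_* .
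\end{equation}
Second, Assumption \ref{A4}(iii), applied to a multiple of $f(t_2,\cdot)$, gives for $\varphi\in C_b^1(\R^m)$
\begin{equation}\label{far}
\Big|\int u^\infty(t_1,x_1+\xi)\varphi(\gamma)\,d\nu_1-\int u^\infty(t_2,x_2+\xi)\varphi(\gamma)\,d\nu_2\Big|\le C\|\varphi\|_{C^1_b}\dd_* .
\end{equation}

\begin{proposition}\label{Hreg}
The function $H[u]$ is regular. If $\Sigma\Sigma'$ is positive definite, the minimizer $\hat h$ is continuous.
\end{proposition}

\begin{proof}
Let $C_0$ bound the minimizers on $[0,T]\times K$, and let $0<\eps<1$. Suppose that $|h|\le C_0$ and that $1+h'\gamma\ge\eps/2$ almost everywhere for both $\nu_1$ and $\nu_2$. At both points we may replace $\rho$ by a function $\rho_\eps$ which equals $\rho$ on $[-1+\eps/2,\infty)$ and satisfies $\|\rho_\eps\|_{C_b^2(\R)}\le C\eps^{-\theta-2}$. The integrand in \eqref{ell} is then the sum of $(\rho_\eps(h'\gamma)-1)u^\infty(t_i,x_i+\xi)$ and
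\[
\varphi_i(\zeta)=\big(\rho_\eps(h'\gamma)-1+\theta\chi h'\gamma\big)u(t_i,x_i)+\big(\rho_\eps(h'\gamma)-1\big)\,\delta_\xi u^0(t_i,x_i).
\]
The first term of $\varphi_i$ vanishes to second order at $\zeta=0$. The second is a product of two $C_b^1$ functions which vanish at $0$. Also
\[
|\delta_\xi u^0(t_1,x_1)-\delta_\xi u^0(t_2,x_2)|\le C\dd_*(1\wedge|\xi|).
\]
So \eqref{near} applies with $B=C\eps^{-\theta-2}$. Together with \eqref{far} it gives
\begin{equation}\label{ellreg}
|\ell^hu(t_1,x_1)-\ell^hu(t_2,x_2)|\le C\eps^{-\theta-2}\dd_* .
\end{equation}

Now let $\dd_*>0$ be small and take $\eps=\dd_*^{1/(\theta+3)}$. Let $\{i,j\}=\{1,2\}$ and $h=(1-\eps)\hat h(t_i,x_i)$. By Assumption \ref{A4}(ii), $1+h'\gamma\ge\eps-C_0\dd\ge\eps/2$ almost everywhere for both measures. By \eqref{ellreg} and convexity,
\begin{equation}\label{transfer}
H[u](t_j,x_j)\le\ell^hu(t_j,x_j)\le(1-\eps)H[u](t_i,x_i)+C\eps\le H[u](t_i,x_i)+C\eps .
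\end{equation}
Hence the increment of $H[u]$ is at most $C\dd_*^{1/(\theta+3)}$, and $H[u]$ is regular.

Finally, let $(t_2,x_2)\to(t_1,x_1)$ in \eqref{transfer} with $i=2$. By lower semicontinuity in $h$, every limit point of $\hat h(t_2,x_2)$ is a minimizer at $(t_1,x_1)$. When the minimizer is unique, it is therefore continuous.
\end{proof}

\subsection{From a Strong Solution to a Classical Solution}

\begin{theorem}\label{classical}
Under Assumptions \ref{A1}--\ref{A4}, every strong solution $u$ belongs to $C^{1,2}(Q)$ and satisfies \eqref{hjb} everywhere.
\end{theorem}

\begin{proof}
Let $\eta,\tilde\eta$ be smooth functions with values in $[0,1]$, supported in the interior of $K$, with $\tilde\eta=1$ on the support of $\eta$. Put $w=\eta(u-1)$. By \eqref{product}, $\partial_tw+\cL w=f_1$ almost everywhere on $[0,T]\times K$, where
\[
f_1=\eta\big(\theta a_0u-H[u]\big)+(u-1)\cL\eta+D\eta'ADu+\int\delta_\xi\eta\,\delta_\xi u^0\,d\nu-\eta\int u^\infty(t,x+\xi)\,d\nu .
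\]
This function is regular by Proposition \ref{Hreg}, \eqref{near} and \eqref{far}. Decrease $\beta$ so that it is also a H\"older exponent for $f_1$. With $\tilde A=\tilde\eta A+(1-\tilde\eta)I$, the function $z=w$ is a $W^{1,2}_p$ solution on $(0,T)\times\R^n$ of
\begin{equation}\label{lin}
\partial_tz+\tfrac12\tr(\tilde AD^2z)+F[z]=0,\quad z(T,\cdot)=0,\qquad F[z]=\tilde\eta\,(b'Dz+\mathcal Iz-f_1).
\end{equation}

We check that Lemma \ref{perturb} applies to \eqref{lin} in both its forms. Let $r\le1/2$. On $K$,
\[
|\mathcal Iz|\le\omega(r)Mz+C_r\big(\sup|z(t,\cdot)|+|Dz|\big).
\]
With (L4), interpolation and \eqref{omega}, this gives the hypothesis in the Sobolev case.

In the H\"older case write $\mathcal Iz=\int\varphi_x\,d\nu$, where $\varphi_x=\delta_\xi z-\chi\xi'Dz$. We have $\|\varphi_x\|_*\le C\|z(t)\|_{C^2_b}$. The quotient $|\varphi_{x_1}-\varphi_{x_2}|/|x_1-x_2|^\beta$ is at most $C|\xi|^2\|z(t)\|_{C_b^{2+\beta}}$ for $|\zeta|\le r$, and at most $C\|z(t)\|_{C_b^2}$ for all $\zeta$. Assumption \ref{A4}(i) therefore gives
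\[
\|\tilde\eta\,\mathcal Iz(t)\|_{C_b^\beta}\le C\omega(r)\|z(t)\|_{C_b^{2+\beta}}+C_r\|z(t)\|_{C_b^2},
\]
and interpolation gives the required inequality. Joint continuity of $\mathcal Iz$ follows from Assumption \ref{A4}(i) and dominated convergence.

So \eqref{lin} has a solution $z\in\mathscr C^{2+\beta}$. The function $F[z]$ is bounded with compact support, so $z\in W^{1,2}_p$ by (L1) and (L2). Uniqueness in $W^{1,2}_p$ gives $z=w$. Since $K$ and $\eta$ are arbitrary, $u\in C^{1,2}(Q)$. On $K$ we have $\cL u=\cL u^0+\int u^\infty(t,x+\xi)d\nu$, which is continuous. All terms of \eqref{hjb} are thus continuous, and the equation holds everywhere.
\end{proof}

\section{Identifying the Optimal Strategy}\label{verification}

We use only Assumptions \ref{A1}--\ref{A3}. Fix a market started at $(t,x)$. For $k$ so large that $x\in\cO_k$, let $\tau_k=\inf\{s\ge t:X_s\notin\cO_k\}\wedge T$. Almost every path of $X$ has relatively compact range in $\cO$, so $\tau_k=T$ for large $k$.

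\begin{lemma}\label{ito}
The process $(s,X_s)$ almost surely spends zero time in any given Lebesgue null set. If $w\in W^{1,2}_{p,\rm loc}$ and $|w|\le C\Psi$, then
\begin{equation}\label{itoformula}
dw(s,X_s)=(\partial_tw+\cL w)\,ds+Dw'\Lambda\,dW+\int\delta_\xi w\,\tilde N(ds,d\zeta),
\end{equation}
and the last two terms define local martingales.
\end{lemma}

\begin{proof}
This is Krylov's argument; for processes with jumps see \cite[Section 5]{XZ}. By \cite[Chapter III, Theorem 2.4]{Kr87}, in the form quoted in \cite[Lemma 5.1]{XZ}, for each smooth, compactly supported $f\ge0$ there is a smooth $z\ge0$ such that $|Dz|\le z\le C_n\|f\|_{L^{n+1}}$ and
\[
\mu\,\partial_tz+\tr(aD^2z)-(\mu+\tr a)z+(\mu\det a)^{1/(n+1)}f\le0
\]
for all $\mu\ge0$ and all symmetric matrices $a\ge0$. The choice $\mu=0$ shows that $D^2z\le zI$, so $\mathcal Iz\le C\sup z$ on $\overline{\cO}_k$. The choice $\mu=1$, $a=A/2$ then gives $\partial_tz+\cL z\le-c_kf+C_k\|f\|_{L^{n+1}}$ there, with $c_k>0$. By It\^o's formula,
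\begin{equation}\label{krylov}
\E\int_t^{\tau_k}f(s,X_s)\,ds\le C_k\|f\|_{L^{n+1}} .
\end{equation}
By duality the occupation measure has a density in $L^{(n+1)/n}$, so \eqref{krylov} holds for all Borel $f\ge0$. This proves the first statement.

Let $\eta\in C_c^\infty(\cO)$ equal $1$ near $\overline{\cO}_k$, and approximate $\eta w$ in $W^{1,2}_p$ by smooth functions $w_i$ with compact support. Then $w_i$ and $Dw_i$ converge uniformly, so their stochastic integrals up to $\tau_k$ converge in $L^2$. By (L4), $(\partial_t+\cL)w_i$ converges in $L^p((0,T)\times\cO_k)$, so the time integrals converge by \eqref{krylov}. This proves \eqref{itoformula} for $\eta w$ up to $\tau_k$. On the same interval, $((1-\eta)w)(s,X_s)$ is the integral of $\delta_\xi((1-\eta)w)$ against $N$. By \eqref{psi} it can be compensated, and this gives \eqref{itoformula} for $(1-\eta)w$.
\end{proof}

The next proof follows the usual martingale optimality argument; compare \cite[Sections 3--5]{Nutz}. The familiar device of keeping a small amount in the money market supplies the uniform integrability.

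\begin{theorem}\label{verif}
Let $w$ be a strong solution and $\hat h$ a Borel minimizer of $\ell^hw$. Then $h^*_s=\hat h(s,X_{s-})$ is admissible, and its wealth $V^*$ satisfies
\[
w(t,x)=\E\big[(V_T^*)^{-\theta}\big]=\tilde\Phi(t,x).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: the drift.}
For $h\in\mathcal A$ put $U=V^{-\theta}$ and $Z_s=w(s,X_s)U_s$. On each predictable set $\Gamma_j=\{|h|\le j\}$, It\^o's formula gives
\begin{align*}
\frac{dU}{U_-}={}&\Big(\frac{\theta(\theta+1)}2|\Sigma'h|^2-\theta a_0-\theta h'\hat a\Big)ds-\theta h'\Sigma\,dW-\int\theta\chi h'\gamma\,\tilde N(ds,d\zeta)\\
&+\int\{\rho(h'\gamma)-1+\theta\chi h'\gamma\}\,N(ds,d\zeta).
\end{align*}
On the same set, the covariation of $w(s,X_s)$ and $U$, divided by $U_-$, is
\[
-\theta h'\Sigma\Lambda'Dw\,ds+\int(\rho(h'\gamma)-1)\,\delta_\xi w\,N(ds,d\zeta).
\]
Combine these with \eqref{itoformula}. In $dZ/U_-$ the integrands against $N$ add up to the integrand in \eqref{ell}, and they define a process of finite variation. By \eqref{scalar} and \eqref{kappabound}, the negative part of this integrand has a locally bounded $\nu$-integral. The process can therefore be compensated if $\ell^hw$ is locally bounded along the path. It can also be compensated if $Z$ is a special semimartingale \cite[I.4.23]{JS}. In either case, \eqref{hjb} and the first statement of Lemma \ref{ito} show that
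\begin{equation}\label{drift}
\int1_{\Gamma_j}\,dZ-\int1_{\Gamma_j}U_-\big(\ell^hw-H[w]\big)\,ds\quad\text{is a local martingale.}
\end{equation}

\noindent\textbf{Step 2: the feedback strategy.}
The process $h^*$ is predictable and takes values in $\cJ(s,X_{s-})$. By Proposition \ref{minimizer} it is bounded up to each $\tau_k$, and so is $\ell^{h^*}w=H[w]$. Hence $h^*\in\mathcal A$, and by \eqref{drift} the corresponding $Z$ is a positive local martingale. Therefore
\begin{equation}\label{upper}
\E\big[(V_T^*)^{-\theta}\big]\le w(t,x).
\end{equation}

\noindent\textbf{Step 3: an arbitrary strategy.}
By Assumption \ref{A2} and Lemma \ref{ito}, $\Psi(s,X_s)S_0(s)^{-q\theta}$ is a positive local supermartingale, hence a supermartingale. The values of $\psi(s,X_s)S_0(s)^{-\theta}$ at stopping times are thus bounded in $L^q$, and this process is of class (D).

Let $h\in\mathcal A$ have wealth $V$, and let $0<\eps<1$. The process $V^\eps=\eps S_0+(1-\eps)V$ is the wealth of
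\[
h^\eps=\frac{(1-\eps)V_-}{V^\eps_-}\,h,
\]
which is admissible because $\cC$ is convex and contains $0$. The corresponding process $Z^\eps$ satisfies
\[
0<Z^\eps_s\le C\eps^{-\theta}\psi(s,X_s)S_0(s)^{-\theta}.
\]
It is of class (D), and in particular special. By \eqref{drift} its predictable part of finite variation is nondecreasing on each $\Gamma_j$, hence nondecreasing. So $Z^\eps$ is a submartingale, and
\[
w(t,x)\le\E\big[(V_T^\eps)^{-\theta}\big]\le(1-\eps)^{-\theta}\,\E\big[V_T^{-\theta}\big].
\]
Letting $\eps\to0$ gives $w(t,x)\le\tilde\Phi(t,x)$. With \eqref{upper} this proves the theorem.
\end{proof}

\section{Conclusion}

For a locally nondegenerate factor, the risk-sensitive investment problem can be solved through its HJB equation without separating factor jumps from price jumps and without a finite variation condition. Under Assumptions \ref{A1}--\ref{A3} the value function is the unique strong solution and an optimal Markov strategy exists. The question of $C^{1,2}$ regularity is a separate one. It is settled by Assumption \ref{A4}, and it can fail through a discontinuous solvency region or through long jumps of the factor. Our argument uses $\theta>0$, the feasibility of the money market portfolio and the nondegeneracy of the factor diffusion. It does not cover pure-jump factors, or factors that reach a boundary where their diffusion vanishes.

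\appendix
\section{Results from the Linear Theory}\label{linear}

Let $\mathbb S=(0,T)\times\R^n$ and $p>n+2$. Let $\bar A$ be bounded, uniformly continuous and uniformly positive definite on $\mathbb S$, and write $\mathcal Pw=\partial_tw+\frac12\tr(\bar AD^2w)$. For $0<\beta<1$, let $\mathscr C^\beta$ be the space of continuous functions on $\overline{\mathbb S}$ with $\sup_t\|f(t)\|_{C_b^\beta}<\infty$. Let $\mathscr C^{2+\beta}$ be the space of $w\in C^{1,2}(\overline{\mathbb S})$ with $\sup_t\|w(t)\|_{C_b^{2+\beta}}<\infty$.

\begin{enumerate}
\item[(L1)] For $f\in L^p(\mathbb S)$, the problem $\mathcal Pw=-f$, $w(T,\cdot)=0$ has a unique solution $Gf\in W^{1,2}_p(\mathbb S)$, and $\|Gf\|_{W^{1,2}_p}\le C\|f\|_{L^p}$ \cite[Chapter 5]{Kr08}. For constant $\bar A$, the constant depends only on $n,p,T$ and the ellipticity bounds. On $\mathbb S$, and on cylinders over balls, the $W^{1,2}_p$ norm controls a H\"older norm of $w$ and of $Dw$ up to the boundary \cite[Lemma II.3.3]{LSU}.

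\item[(L2)] Let $z$ be bounded and continuous on $[t_0,t_1]\times\R^n$, and of class $W^{1,2}_p$ on compact subsets of the open strip. Suppose that $z(t_1,\cdot)\le0$ and $\mathcal Pz+\bar b'Dz+\bar cz\ge-B$ almost everywhere, where $\bar b,\bar c$ are bounded and $B\ge0$ is a constant. Then $z\le B(t_1-t_0)e^{\|\bar c\|_\infty(t_1-t_0)}$. This is the maximum principle for strong solutions \cite[Chapter VII]{Lieb}, extended to the strip with the barrier $e^{\lambda(t_1-t)}(1+|x|^2)$.

\item[(L3)] If $\bar A$ and $f$ belong to $\mathscr C^\beta$, the problem in (L1) has a unique solution $Gf\in\mathscr C^{2+\beta}$, and $\sup_t\|Gf(t)\|_{C_b^{2+\beta}}\le C\sup_t\|f(t)\|_{C_b^\beta}$ \cite{KP}. That reference allows data which are only measurable in $t$. Joint continuity of $D^2Gf$ follows by interpolation, and that of $\partial_tGf$ from the equation.

\item[(L4)] The operator $Mw(x)=\sup_{\xi\ne0}|\xi|^{-2}|\delta_\xi w(x)-\xi'Dw(x)|$ satisfies $\|Mw\|_{L^p}\le C\|D^2w\|_{L^p}$ on $W^2_p(\R^n)$. To see this, fix $n<p_0<p$. Morrey's inequality bounds $|\delta_\xi Dw(x)|/|\xi|$, and hence $Mw(x)$, by a constant times the $p_0$th root of the maximal function of $|D^2w|^{p_0}$ at $x$. The Hardy--Littlewood theorem gives the claim. The use of such estimates for integro-differential operators goes back to Bony \cite{Bony}.
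\end{enumerate}

\begin{lemma}\label{perturb}
In the \emph{Sobolev case}, let $F$ map $W^{1,2}_p(\mathbb S)$ to $L^p(\mathbb S)$, and let $(E_0,E_1,E_2)$ be $(L^p,L^p,W^2_p)$. In the \emph{H\"older case}, let $\bar A\in\mathscr C^\beta$, let $F$ map $\mathscr C^{2+\beta}$ to $\mathscr C^\beta$, and let $(E_0,E_1,E_2)$ be $(C_b,C_b^\beta,C_b^{2+\beta})$. Suppose that for every $\eps>0$ there is $C_\eps$ such that, for almost all $t$,
\[
\|(F[w_1]-F[w_2])(t)\|_{E_1}\le\eps\|(w_1-w_2)(t)\|_{E_2}+C_\eps\|(w_1-w_2)(t)\|_{E_0}.
\]
Then $\mathcal Pw+F[w]=0$, $w(T,\cdot)=0$ has a unique solution in $W^{1,2}_p(\mathbb S)$ or $\mathscr C^{2+\beta}$, respectively.
\end{lemma}

\begin{proof}
Let $\|f\|_{i,\lambda}$ be the norm of $e^{\lambda t}\|f(t)\|_{E_i}$ in $L^p(0,T)$ or $L^\infty(0,T)$, according to the case. The restriction of $Gf$ to $[t,T]$ depends only on that of $f$, so the estimates in (L1) and (L3) hold on every $[t,T]$ with one constant. Since the weight is increasing, it follows that
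\[
\|Gf\|_{2,\lambda}+\|\partial_tGf\|_{0,\lambda}\le C\|f\|_{1,\lambda}
\]
with $C$ independent of $\lambda>0$. (In the Sobolev case write $e^{p\lambda s}=1+\int_0^sp\lambda e^{p\lambda t}dt$ and use Fubini's theorem.) From $Gf(t)=-\int_t^T\partial_sGf\,ds$ we get $\|Gf\|_{0,\lambda}\le C\lambda^{-1}\|f\|_{1,\lambda}$. Thus $f\mapsto F[Gf]$ has Lipschitz constant at most $C(\eps+C_\eps/\lambda)$. It is a contraction when $\eps$ is small and then $\lambda$ is large.
\end{proof}

\section{Proof of Proposition \ref{sharp}}\label{examples}

In both examples $m=1$, $\cC=\R$, $b=0$, $\Sigma\Sigma'=1$ and $\Sigma\Lambda'=0$.

\medskip\noindent\textbf{Omitting Assumption \ref{A4}(ii).}
Let $X$ be a Brownian motion on $\cO=\R$, and take $a_0=0$ and $\hat a=4(1+\theta)$. Let $\nu$ be a mass $\lambda(x)$ at $\zeta=(0,-1/2)$, where $\lambda\ge0$ is smooth, bounded, and positive exactly when $x>0$. All the other assumptions hold, and $H[w]=\theta w\min_hg(x,h)$.

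For $x\le0$ the minimum of $g$ is $-8(1+\theta)$. For $x>0$ solvency requires $h<2$ and the integral in $g$ is nonnegative, so the minimum is at least $-6(1+\theta)$. By Part 1 of Theorem \ref{main}, $\tilde\Phi$ is continuous and positive, and
\[
\partial_t\tilde\Phi+\tfrac12\partial_x^2\tilde\Phi=-\theta\tilde\Phi\min_hg\quad\text{almost everywhere}.
\]
The right side does not agree almost everywhere with a continuous function. Hence $\tilde\Phi\notin C^{1,2}$.

\medskip\noindent\textbf{Omitting Assumption \ref{A4}(iii).}
Let $\cO=\R^2$ and $\hat a=0$. Put $y_0=0$ and $y_k=(4^k,0)$ for $k\ge1$. Let $\nu$ have mass $p_k>0$ at $(y_k,0)$ for $k\ge1$, where $\sum p_k=1$. The $p_k$ may decay as fast as we please. Here $H[w]=0$ for positive $w$.

Take $\eta\in C_c^\infty(B_{1/2}(0))$ equal to $1$ near $0$, and put
\[
U_0(x)=\eta(x)\,x_1x_2\ln\ln(1/|x|).
\]
This function is Lipschitz and belongs to $W^2_p$ for all $p<\infty$. Its Laplacian is continuous, being $O(1/\ln(1/|x|))$ at the origin, but $\partial_1\partial_2U_0$ is unbounded there. Set $f_0=0$, and for $k\ge1$ choose $f_k\in C_c^\infty(B_1(0))$ with $\sup|f_k+\frac12\Delta U_0|\le p_k\wedge p_{k+1}$. The smooth functions $U_k=(f_k-f_{k-1})/p_k$ are uniformly bounded, and
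\begin{equation}\label{cancel}
\sum_{k\ge1}p_kU_k=-\tfrac12\Delta U_0 .
\end{equation}
Let $U=c\sum_{k\ge0}U_k(\cdot-y_k)$, with $c>0$ so small that $T|U|\le1/2$. Take $A=\lambda^2I$, where $\lambda:\R^2\to(0,1]$ is smooth, equals $1$ on $B_1(0)$, and is so small on the balls $B_1(y_k)$, $k\ge1$, that $\lambda^2\Delta U$ is bounded. Then
\[
\cL U=\tfrac12\lambda^2\Delta U-U+c\sum_{k\ge1}\sum_{j\ge0}p_kU_j(\cdot+y_k-y_j)
\]
is bounded. By \eqref{cancel}, the terms with $j=k$ cancel $\frac c2\Delta U_0$. The remaining sums are locally finite, because $|y_j-y_k|\ge3\cdot4^{\max(j,k)-1}$ for $j\ne k$. So $\cL U$ is locally Lipschitz.

Finally put $u=1+(T-t)U$ and $a_0=(\partial_tu+\cL u)/(\theta u)$. This short rate is bounded and locally Lipschitz. Assumptions \ref{A1}--\ref{A3} and \ref{A4}(i),(ii) hold, and $u$ is a strong solution. By Part 1 of Theorem \ref{main}, $\tilde\Phi=u$, which is not $C^2$ near $x=0$ for any $t<T$. \qed

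\end{document}
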